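\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\title{How Much Data Must the Linear Oracle See?\\ Tight Limits for Mini-Batch Frank-Wolfe Algorithms with Exact Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semi-stochastic Frank-Wolfe algorithms of Goldfarb, Iyengar and Zhou pass a gradient sampled from $m$ of $n$ observations to the linear oracle, and let $m$ grow to $n$. We determine how far this growth can be avoided when the oracle receives plain mini-batch gradients but the step may use the exact objective, as in their structural SVM algorithm. On a polytope of dimension $d\ge2$, with diameter and gradient deviations normalized, the worst-case limiting error has order $\min\{s,\sqrt d/m\}$, where $s=\sqrt{1/m-1/n}$. For $\tau$ between this floor and $s$, a $\tau$-accurate oracle answer costs $(\Theta(s/\tau))^{d-1}$ calls in the worst case. On a product of polytopes the exponent is set by the largest block dimension $d$. For fixed problem constants, reaching error $\epsilon$ takes $\Theta(\epsilon^{-1/2})$, $\Theta(\epsilon^{-3/4})$ or $\Theta(\epsilon^{-1})$ observations passed to the oracle, for $d=1$, $d=2$ or $d\ge3$ respectively, as long as this number is at most $n$.
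\end{abstract}

\section{Introduction}
\subsection{Motivations}
Frank-Wolfe algorithms are used in large learning problems because they replace projections by calls to a linear oracle. When the objective is an average of $n$ terms, it is tempting to build the oracle's cost vector from only $m$ of them. Goldfarb, Iyengar and Zhou \cite{GIZ16} combine this idea with away-steps and block sampling. They obtain a linear rate under a hypothesis on drop steps. Their analysis pays an error proportional to $\sqrt{1/m-1/n}$, so accuracy $\epsilon$ takes batches of order $\min\{n,\epsilon^{-2}\}$, and the last iterations use all the data.

Their structural SVM algorithm \cite[Algorithm 4]{GIZ16} suggests that much less might suffice. It uses the sample only to choose a direction. The step comes from an exact line search, which is cheap because the primal vector is stored. A misleading batch then does no harm, and the algorithm can wait for a lucky one. Its accuracy is limited by the best batch, and its running time by how rare the good batches are. This paper computes both quantities.

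\subsection{Contributions}
We prove lower bounds for every method that builds its iterates from vertices returned for mini-batch gradients, even if it knows the objective. We match them by algorithms that use exact derivatives only along the vertices they hold.
\begin{description}
\item[1] For one block of dimension $d\ge2$ and a fixed batch size, we find the limiting error up to an absolute constant. We also find the probability of a useful oracle answer, up to an absolute constant in the base of the exponential (Theorems \ref{lower}--\ref{alg}).
\item[2] For arbitrary batch schedules and fixed problem constants, the exponent $2$ in $\min\{n,\epsilon^{-2}\}$ can be lowered to $\min\{d+1,4\}/4$ and no further, where $d$ is the largest block dimension (Theorem \ref{sched}).
\item[3] With exact line search, the block-coordinate algorithm can be exponentially faster than the single-block one (Section \ref{examples}).
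\end{description}
The cost we count is the number of observations passed to the oracle. The work of the exact step is not counted, and variance-reduced cost vectors lie outside the model.

\subsection{Related Work}
Linear rates for away-step and corrective variants of the algorithm of \cite{FW56} were established in \cite{LJ15,BS17}. Block-coordinate versions appear in \cite{LJSP13,Oso16,BRZ23}. For one block and strongly convex objectives, \cite{GIZ17} removed the drop-step hypothesis of \cite{GIZ16} and kept a geometric batch schedule. The methods of \cite{HL16,Neg20} put stored gradient information into the cost vector. The lower bound of \cite{Lan13} needs a dimension that grows with the number of calls, and those of \cite{ABRW12} hide the objective. Ours need neither. That a monotone method needs a good direction only with some probability is familiar from direct search \cite{GRVZ15}.

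Our main tool is a small-ball estimate for sampling without replacement. The existence of one well-balanced batch follows from classical rounding arguments \cite{BF81}. Beck \cite{Beck83} proved that a random signed sum of $n$ vectors in the unit ball of $\R^d$ has length at most $\sqrt d$ with probability at least $c_dn^{-d/2}$; see \cite{HPS25,AS26} for recent counting results. We need unequal sampling probabilities, a fixed sample size and off-center balls, and we prove the required estimate in full. Its determinant form follows \cite{BH10,BR21}, and its use of the Brascamp--Lieb inequality follows \cite{Ball89,BR21}. The rounding step borrows the regularized least-squares correction of the Gram--Schmidt walk \cite{BDGL18,HSSZ24}.

\subsection{Notation}
Norms are Euclidean unless marked otherwise, $e_i$ is a coordinate vector, and $\preceq$ is the semidefinite order. The subscript $[i]$ selects a block and the superscript $(k)$ an iterate. The letters $c,C$ denote positive absolute constants that may change between formulas. Relative entropy is written $\KL$.

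\section{Mini-Batch Oracles for Empirical Risk Minimization}
\subsection{Problem description, notation and assumptions}
We study the problem
\begin{equation}
\min_{x\in\cP}\Big\{F(x)=\frac1n\sum_{j=1}^nf_j(a_j^\top x)+\ip bx\Big\},\qquad \cP=\cP_{[1]}\times\dots\times\cP_{[q]}.\tag{P1}\label{P1}
\end{equation}
Each $f_j:\R\to\R$ is strongly convex with a Lipschitz derivative, and $\nabla F$ is $L$-Lipschitz. Each block is a polytope with vertex set $V_{[i]}$, dimension at most $d$ and diameter at most $D$. The optimal value is $F^*$ and the optimal set is $\cP^*$. For a batch $J\subseteq\{1,\dots,n\}$ put
\[
g_J(x)=\frac1{|J|}\sum_{j\in J}f_j'(a_j^\top x)a_j+b .
\]
Let $\sigma>0$ bound $\norm{(g_{\{j\}}(x)-\nabla F(x))_{[i]}}$ for all $i$, $j$ and $x\in\cP$. Two scales govern the results:
\[
s_m=\sqrt{\frac1m-\frac1n},\qquad \Delta_m=\min\Big\{s_m,\frac{\sqrt d}{m}\Big\}.
\]

A \emph{mini-batch method} starts from a given vertex $x^{(1)}$. At iteration $k$ it chooses a size $m_k$ and draws a fresh uniform subset $J_k$ of that size. For one or more blocks it receives a vertex minimizing $\ip{g_{J_k}(x^{(k)})_{[i]}}{\cdot}$. It then picks any $x^{(k+1)}$ each of whose blocks is a convex combination of the starting vertex and the vertices received for that block. All its choices may depend on the past and on the entire instance. We write $E_k=F(x^{(k)})-F^*$.

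\noindent\textbf{Remark:} Algorithms 1 and 3 of \cite{GIZ16} are mini-batch methods, as are their pairwise and fully corrective relatives. In Algorithm 4 of \cite{GIZ16} the sampled terms are features. As printed, it omits the factor $n/m$ that makes the sampled gradient unbiased. We include that factor throughout.

\subsection{The Main Result}
\begin{Theorem}\label{lower}
Let $d\ge2$, $1\le m<n$ and $0<\gamma\le\eta\le1$. There is a quadratic instance of (\ref{P1}) with $q=1$, $D=4$, $\sigma=26$ and $L=3\eta$, together with a starting vertex, on which every mini-batch method with batch size $m$ satisfies
\[
\Prob\Big\{E_{k+1}<\frac{\gamma^2}{20\eta}\Big\}\le k\Big(\frac{C\gamma}{s_m}\Big)^{d-1}\qquad\text{for all }k\ge1.
\]
If $\gamma\le\Delta_m/68$, then $E_k\ge\gamma^2/(20\eta)$ for all $k$ and every sequence of batches of size $m$. The polytope depends only on $d$. If $n\ge4d$, then $F$ is strongly convex with modulus $\eta/(432d)$.
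\end{Theorem}

The instance is a pyramid whose apex the oracle seldom returns. Put $\ell=d-1$. Let $\mathcal Y$ be a finite set of unit vectors in $\R^\ell$ with $\max_{y\in\mathcal Y}\ip yz\ge\norm z/2$ for all $z$; any finite $1$-net of the sphere will do. Define
\[
\mathcal B=\mathrm{conv}\big(\{0,(4e_1,0)\}\cup\{(2e_1+y,0):y\in\mathcal Y\}\big),\qquad v^*=(2e_1,1),\qquad \cP=\mathrm{conv}(\mathcal B\cup\{v^*\}),
\]
and start at $0$. Given integers $\ell'\le\ell$ and $N_0\ge0$ with $N_0\ell'\le n/2$, form a list $\zeta_1,\dots,\zeta_n\in\R^\ell$. It consists of $\lfloor n/(4\ell)\rfloor$ pairs $e_i,-e_i$ for each $i\le\ell$, another $N_0$ copies of $e_i$ for each $i\le\ell'$, and zeros. With $\bar\zeta$ its mean, set
\begin{equation}\label{inst}
\xi_j=\frac{\zeta_j-\bar\zeta}{6},\qquad a_j=(e_1+\xi_j,1),\qquad b=-(e_1,1+\gamma),\qquad f_j(t)=t+\frac{\eta t^2}2 .
\end{equation}

The next theorem shows that no instance makes useful answers much rarer. Call $J$ \emph{$\tau$-good} for block $i$ at $x$ if there is a $\theta>0$ with
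\[
|\ip{\theta g_J(x)_{[i]}-\nabla F(x)_{[i]}}{y-z}|\le\sigma\tau D\qquad\text{for all }y,z\in\cP_{[i]}.
\]
For such a batch the oracle's vertex is within $\sigma\tau D$ of optimal for the exact gradient.

\begin{Theorem}\label{call}
There is an absolute constant $c_0\in(0,1/2]$ with the following property. For every instance of (\ref{P1}), every $x\in\cP$, every block, every $1\le m\le n$ and every positive $\tau\ge23\Delta_m$, a uniform batch of size $m$ is $\tau$-good with probability at least
\[
p=c_0\min\{1,c_0\tau/s_m\}^{d-1}\qquad(p=c_0\text{ if }m=n).
\]
\end{Theorem}
\noindent The appendix contains the proofs of both theorems.

\noindent\textbf{Remarks:} The exponent is $d-1$ because the oracle ignores the length of its argument. The noise need only lie near the ray spanned by the gradient.

Theorem \ref{lower} with $\eta=1$ also prices a linear rate. If $k$ calls with batch size $m$ give error below $\epsilon\le1/20$ with probability $1/2$, then $s_m\le C\sqrt\epsilon\,(2k)^{1/(d-1)}$. Hence $k=O(\log(1/\epsilon))$ forces $m$ to be at least of order $\min\{n,1/\epsilon\}$, up to logarithms.

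\section{Block Coordinate Algorithms that Attain the Bounds}
We use two results of \cite{BS17}. First, for every instance of (\ref{P1}) there is a finite $\kappa>0$ with
\begin{equation}\label{QG}
\mathrm{dist}(x,\cP^*)^2\le\kappa\,(F(x)-F^*)\qquad(x\in\cP).
\end{equation}
Second, there is a $\delta>0$, depending only on the blocks, with the following property. If $y$ is a convex combination of $U\subseteq V_{[i]}$ with all weights positive, then for every $z\in\cP_{[i]}$ and every vector $g$,
\begin{equation}\label{PW}
\delta\,\ip g{y-z}\le\norm{y-z}\max_{u\in U,\,v\in V_{[i]}}\ip g{u-v}.
\end{equation}
Put $K=D/\delta$, $\Lambda=2+3K+2\kappa LK^2$ and $N=\max_i|V_{[i]}|$.

In Algorithm \ref{A}, rule (A) is the step of \cite[Algorithm 4]{GIZ16}, written for (\ref{P1}). Rule (C) is a corrective step in the tradition of \cite{Hol74}.

\begin{algorithm}[h]
\caption{Block Coordinate Frank-Wolfe with a Mini-Batch Oracle and Exact Steps}\label{A}
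\begin{algorithmic}[1]
\STATE Store each $x_{[i]}$ as a convex combination of a set $U_{[i]}\subseteq V_{[i]}$ with positive weights $\mu_u$.
\FOR{$k=1,2,\dots$}
\STATE Independently draw a uniform block $i$ and a uniform batch $J$ of size $m$. Put $\hat g=g_J(x)_{[i]}$.
\STATE Obtain $v\in\arg\min_{V_{[i]}}\ip{\hat g}\cdot$ from the oracle. Update block $i$ by one of two rules, fixed in advance.
\STATE \textbf{(A)} Take $u\in\arg\max_{U_{[i]}}\ip{\hat g}\cdot$. If $\ip{\hat g}{v+u-2x_{[i]}}\le0$, minimize $F$ over $x_{[i]}+t(v-x_{[i]})$, $0\le t\le1$. Otherwise minimize $F$ over $x_{[i]}+t(x_{[i]}-u)$, $0\le t\le\mu_u/(1-\mu_u)$.
\STATE \textbf{(C)} Minimize $\ip{\nabla F(x)_{[i]}}{y-x_{[i]}}+\frac L2\norm{y-x_{[i]}}^2$ over $y\in\mathrm{conv}(U_{[i]}\cup\{v\})$.
\STATE Update the weights accordingly and discard vertices of weight zero.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{alg}
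Let $\tau\ge23\Delta_m$ be positive, let $p$ be as in Theorem \ref{call}, and put $\omega=\sigma\tau D$.
\begin{description}
\item[i] Under rule (C), from any feasible start and with $t=\min\{1,\omega/(LD^2)\}$,
\[
\E E_{k+1}\le\Big(1-\frac{pt}{q}\Big)^kE_1+2q\omega,\qquad
\E E_{k+1}\le\Big(1-\frac p{2q\Lambda}\Big)^kE_1+\frac{q\Lambda\sigma^2\tau^2}L .
\]
\item[ii] Under rule (A), the error almost surely reaches a value of at most $\min\{6q\omega,\,36q\kappa K^2\sigma^2\tau^2\}$, and it never increases. The expected number of iterations needed is at most $2T(1+E_1/\epsilon_0)$, where
\[
T=\lceil 2q(qN+1)/p\rceil,\qquad \epsilon_0=\min\{\omega/2,\ \omega^2/(8LD^2T)\}.
\]
\end{description}
\end{Theorem}

\noindent\textbf{Remark:} No hypothesis on drop steps is made. Take $q=1$ and $d\ge2$. Theorem \ref{lower} with $\eta=\gamma=\Delta_m/68$ and part ii show that the worst-case limiting error is $\Theta(\sigma D\Delta_m)$, with absolute constants. With $\eta=1$ and $n\ge4d$ they give $\Theta(\Delta_m^2)$ for fixed $d$ and fixed problem constants. In fixed dimension, therefore, a batch that omits one observation has a floor of the same order as a batch that omits half of them. Finally, on the instances with $\eta=\gamma$ and $C\Delta_m\le\gamma\le s_m$, the first bound of part i matches the number of calls in Theorem \ref{lower}, up to the constant in the base.

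\begin{Theorem}\label{sched}
Let $\alpha=\min\{d+1,4\}/4$, $n\ge52$ and $0<\epsilon\le10^{-5}$.
\begin{description}
\item[i] There is a strongly convex quadratic instance with one block of dimension $\min\{d,3\}$, and with $D,\sigma,L,\kappa,1/\delta,E_1\le C$, on which the following holds. Every mini-batch method, with adaptively chosen sizes of total at most $B$, reaches an error below $\epsilon$ with probability at most $CB/\min\{n,\epsilon^{-\alpha}\}$.
\item[ii] On every instance, rule (C) with a suitable schedule reaches expected error $\epsilon$ with total batch size $O(\min\{\epsilon^{-\alpha},n\log(1/\epsilon)\})$. The implied constant depends only on $q,d,D,\sigma,L,\kappa,\delta$ and $E_1$.
\end{description}
\end{Theorem}
\noindent Theorems \ref{alg} and \ref{sched} are also proved in the appendix.

\section{Examples}\label{examples}
\subsection{Structural Support Vector Machines}
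Take (\ref{inst}) with $d=2$, $\eta=1$, $\gamma=\Delta_m/68$ and the data used to prove Theorem \ref{lower}. The polytope is a triangle. Form a structural SVM with one training example, $n$ features, regularization parameter $1$ and four labels. One label is correct. The others are the vertices $v$, with potentials $\psi(v)_j=(1+a_j^\top v)/\sqrt n$ and losses $100-\ip bv$.

Start from the correct label, as in the experiments of \cite{GIZ16}. The first call returns the label of largest loss, $(4e_1,0)$. The exact step is $1$, because $\norm{\psi(v)}^2<60$ for all $v$. From then on the dual objective is $F(x)$ plus a constant, where $x$ is the weighted mean of the active vertices.

The sampled inner product of the primal vector with any $\psi(v)$ is below $60$, while each loss is at least $100$. So the correct label is never returned, and the decoder minimizes $\ip{g_J(x)}v$. By (\ref{apex}) and (\ref{floor}) below, it never returns $v^*$. Since $\Delta_m\ge1/(2m)$, the dual error stays above $c/m^2$ forever. This holds even for $m=n-1$.

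\subsection{One Block versus Many}
It is observed in \cite{GIZ16} that the guarantee for the block algorithm looks worse than that for the single-block algorithm. With exact steps the comparison can go the other way by an exponential factor.

Let $\ell$ be large, $m=\ell^4$, $n=2m$ and $\cP=[0,1]^{2\ell+1}$. Take $\xi_j$ from (\ref{inst}) with $N_0=0$, and put
\[
a_j=(\xi_j,-\xi_j,0),\qquad f_j(t)=t+t^2/2,\qquad b=\gamma(1,\dots,1,-1),\qquad\gamma=c\,\ell^{-5/2}.
\]
Start at $0$, where $\nabla F=b$ and the error is $\gamma$. Write $S_J=\sum_{j\in J}\xi_j$.

First treat the cube as one block. If $|(S_J)_i|>\gamma m$ for some $i$, the oracle's vertex has $v_i\ne v_{\ell+i}$. Along $v$ the objective then has nonnegative slope and positive curvature, so rule (A) does not move. A move therefore requires $\norm{S_J}\le\gamma m\sqrt\ell$. By (\ref{small}) below, this has probability at most $2^{-\ell}$ when $c$ is small. The algorithm needs at least $2^\ell$ iterations on average to leave its starting point.

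Now treat the cube as $2\ell+1$ intervals. Theorem \ref{alg}.ii applies with $d=D=\sigma=L=1$, $N=2$, $\tau=23/m$ and $p=c_0$. Rule (A) reaches error $O(\ell^{-3})<\gamma/2$ in an expected number of iterations polynomial in $\ell$.

\section{Conclusion, Discussion and Future Work}
With exact steps, the accuracy of a mini-batch Frank-Wolfe algorithm is limited by the discrepancy scale $\Delta_m$ rather than by the sampling noise $s_m$. For fixed problem constants, going below the noise improves the exponent of the total batch size only for blocks of dimension one or two. Two questions remain.
\begin{description}
\item[1] Our time bound for rule (A) is quadratic in $1/p$, whereas rule (C) is linear in $1/p$. We do not know whether drop steps really cause this loss.
\item[2] The hard instances depend on the target accuracy and, in Theorem \ref{lower}, on $m$. For a fixed generic data set the floor may be much lower.
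\end{description}

\appendix
\section*{Appendix}
\section{Some Useful Lemmas}
Let $w_1,\dots,w_n\in\R^d$ have norm at most $1$, write $Wx=\sum_jx_jw_j$, and fix $\lambda\ge4$. For $u\in[0,1]^n$ let $P_u$ be the product law on $\{0,1\}^n$ with mean $u$, and put
\[
\nu_j=u_j(1-u_j),\qquad M(u)=\lambda I+\sum_j\nu_jw_jw_j^\top,\qquad
\Phi(M)=\frac12\log\det\frac M\lambda+2\Big(\frac d\lambda-\mathrm{tr}\,M^{-1}\Big).
\]
The function $\Phi$ is concave and increasing on positive definite matrices.

We will change the mean to $u_j'=u_j+\nu_j\theta_j$, where $|\theta_j|\le\vartheta\le1/2$. Then $u'\in[0,1]^n$. Moreover
\[
u_j'(1-u_j')=\nu_j(1+\theta_j(1-u_j))(1-\theta_ju_j)
\]
lies between $(1-\vartheta)\nu_j$ and $(1+\vartheta)\nu_j$, and the same holds at every point between $u_j$ and $u_j'$. As a function of its first mean $a$, the Bernoulli relative entropy has second derivative $1/(a(1-a))$. Also $\log(dP_{u'}/dP_u)$ is affine. Taylor's formula and $1/(1-\vartheta)\le1+2\vartheta$ therefore give, for every law $Q$ on $\{0,1\}^n$ with mean $u'$,
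\begin{equation}\label{tilt}
\KL(Q\|P_u)=\KL(Q\|P_{u'})+\KL(P_{u'}\|P_u)\le\KL(Q\|P_{u'})+\frac{1+2\vartheta}2\sum_j\nu_j\theta_j^2 .
\end{equation}

The first lemma rounds $u$ while nearly preserving both $Wu$ and the entropy of $P_u$.
\begin{Lemma}\label{round}
For every $u\in[0,1]^n$ there is a law $Q$ on $\{0,1\}^n$ with mean $u$ such that
\[
\KL(Q\|P_u)+\frac1{2\lambda}\E_{X\sim Q}\norm{W(X-u)}^2\le\Phi(M(u)).
\]
\end{Lemma}
\begin{proof}
We use induction on $n$. For $n=0$ both sides vanish. For $n\ge1$ put $M'=M(u)-\nu_nw_nw_n^\top$ and $h=M'^{-1}w_n$, so that $\norm h\le1/4$. Draw $X_n$ with mean $u_n$, let $Z=X_n-u_n$, and set
\[
u_j'=u_j-Z\nu_j\ip{w_j}h\qquad(j<n).
\]
Draw the other coordinates from the law that the induction hypothesis provides for $u'$. Since $\E Z=0$, the resulting law $Q$ has mean $u$. Since $w_n-(M'-\lambda I)h=\lambda h$,
\[
W(X-u)=Z\lambda h+\sum_{j<n}(X_j-u_j')w_j ,
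\]
and the last sum has mean zero given $X_n$.

Let $A=\nu_nh^\top M'h=\nu_n\ip{w_n}h$ and $B=\nu_n\norm h^2$. From $A\le\nu_n\norm h$ we get $A\le1/16$, $A\norm h\le B$ and $A^2\le B/4$. By the chain rule and (\ref{tilt}) with $\vartheta=\norm h$, the left side of the lemma is at most
\[
\E\Phi(M(u'))+\frac{1+2\norm h}2\,\nu_nh^\top(M'-\lambda I)h+\frac{\lambda\nu_n\norm h^2}2\le\E\Phi(M(u'))+\frac A2+B .
\]
Concavity of $a(1-a)$ gives $\E M(u')\preceq M'$, and hence $\E\Phi(M(u'))\le\Phi(M')$. The rank-one update formulas for the determinant and the inverse give
\[
\Phi(M(u))-\Phi(M')=\frac12\log(1+A)+\frac{2B}{1+A}\ge\frac A2-\frac B{16}+\frac{32B}{17}\ge\frac A2+B.\qedhere
\]
\end{proof}

The next lemma uses the geometric Brascamp--Lieb inequality \cite{Ball89}; see also \cite[Lemma 4.2]{BR21}. If unit vectors $o_j\in\R^d$ and numbers $c_j>0$ satisfy $\sum_jc_jo_jo_j^\top=I$, then for nonnegative measurable $\varphi_j$,
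\[
\int_{\R^d}\prod_j\varphi_j(\ip y{o_j})^{c_j}\,dy\le\prod_j\Big(\int_\R\varphi_j\Big)^{c_j}.
\]

\begin{Lemma}\label{ball}
Let $X\sim P_u$, $Y=W(X-u)$, $M=M(u)$ and $\cD=\det(M/\lambda)^{-1/2}$. If $z^\top M^{-1}z\le1$, then
\[
e^{-3d}\cD\le\Prob\{\norm{Y-z}\le4\sqrt{\lambda d}\}\le e^{5d}\cD .
\]
\end{Lemma}
\begin{proof}
It suffices to show
\begin{equation}\label{gauss}
\E e^{-\norm{Y-z}^2/(2\lambda)}\ge e^{-2d}\cD,\qquad \E e^{-\norm{Y-z}^2/(4\lambda)}\le e^{d}\cD .
\end{equation}
Indeed, the second inequality gives the upper bound by Markov's inequality. It also shows that the complement of the ball contributes at most $e^{-4d}e^d\cD$ to the first expectation. The lower bound follows, as $e^{-2d}-e^{-3d}\ge e^{-3d}$.

For the first inequality put $h=M^{-1}z$. Then $\lambda\norm h^2\le h^\top Mh\le1$, so $\norm h\le1/2$. Let $u_j'=u_j+\nu_j\ip{w_j}h$, and let $Q$ be the law of Lemma \ref{round} for $u'$. We have $M(u')\preceq\frac32M$ and $Y-z=W(X-u')-\lambda h$. By Jensen's inequality and (\ref{tilt}),
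\begin{align*}
-\log\E e^{-\norm{Y-z}^2/(2\lambda)}&\le\KL(Q\|P_u)+\frac1{2\lambda}\E_Q\norm{Y-z}^2\\
&\le\Phi(M(u'))+h^\top(M-\lambda I)h+\frac\lambda2\norm h^2\\
&\le-\log\cD+\frac d2\log\frac32+\frac d2+1\le-\log\cD+2d.
\end{align*}

For the second inequality discard the indices with $\nu_jw_j=0$. Since $|1-u_j+u_je^{\mathrm is}|^2=1-2\nu_j(1-\cos s)$, the characteristic function of $Y-z$ is bounded in modulus by
\[
\Psi(t)=\exp\Big(-\sum_j\nu_j(1-\cos\ip t{w_j})\Big).
\]
The function $\Psi$ is itself the characteristic function of a symmetric compound Poisson vector $Y'$. For positive definite $G$ define
\[
I(G)=\E_{t\sim N(0,G^{-1})}\Psi(t)=\E\exp(-Y'^\top G^{-1}Y'/2).
\]
The last expression shows that $I$ is increasing in $G$. Writing $e^{-\norm y^2/(4\lambda)}$ as a Gaussian characteristic function bounds the second expectation in (\ref{gauss}) by $I(2\lambda I)$.

Put $\alpha_j=\norm{M^{-1/2}w_j}$, $o_j=M^{-1/2}w_j/\alpha_j$ and $c_j=\nu_j\alpha_j^2$. Let $\sum_ic_i'o_i'o_i'^\top$ be a spectral decomposition of $\lambda M^{-1}$. Then
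\[
\sum_jc_jo_jo_j^\top+\sum_ic_i'o_i'o_i'^\top=I,\qquad \sum_jc_j+\sum_ic_i'=d.
\]
Take $G=2\lambda I+\sum_jc_jw_jw_j^\top\succeq2\lambda I$. Its trace is at most $(2\lambda+1)d$, so $\det G\le(9\lambda/4)^d$. Substituting $t=M^{-1/2}y$ gives
\[
I(G)=(2\pi)^{-d/2}\Big(\frac{\det G}{\det M}\Big)^{1/2}\int\prod_j\varphi_j(\ip y{o_j})^{c_j}\prod_i\big(e^{-\ip y{o_i'}^2}\big)^{c_i'}\,dy,
\]
where $\varphi_j(s)=\exp(-(1-\cos\alpha_js)/\alpha_j^2-\alpha_j^2s^2/2)$. To integrate $\varphi_j$, substitute $x=\alpha_js$ and use $1-\cos x\ge2(x-2\pi k)^2/\pi^2$ on each interval $|x-2\pi k|\le\pi$. This yields
\[
\int\varphi_j\le\sqrt{\pi^3/2}\,\Big(1+2\sum_{k\ge1}e^{-(2k-1)^2\pi^2/2}\Big)\le1.015\sqrt{\pi^3/2}<4 .
\]
Also $\int e^{-s^2}ds<4$. By the Brascamp--Lieb inequality, $I(G)\le(6/\sqrt{2\pi})^d\cD\le e^d\cD$.
\end{proof}

The last lemma passes to samples of a fixed size.
\begin{Lemma}\label{sample}
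Let $\xi_1,\dots,\xi_n\in\R^d$ have norm at most $1$ and sum zero. Let $J$ be a uniform subset of size $m$, where $1\le m<n$, and let $S_J=\sum_{j\in J}\xi_j$. For $\lambda\ge8$ put
\[
\nu=\frac{m(n-m)}n=m^2s_m^2,\qquad M=\lambda I+\frac\nu n\sum_j\xi_j\xi_j^\top,\qquad\cD=\det(M/\lambda)^{-1/2}.
\]
If $z^\top M^{-1}z\le1$, then
\[
\Prob\{\norm{S_J-z}\le8\sqrt{\lambda d}\}\ge e^{-Cd}\cD,\qquad\Prob\{\norm{S_J}\le\sqrt{\lambda d}\}\le e^{Cd}\cD .
\]
\end{Lemma}
\begin{proof}
Draw a uniform ordering of the indices and an independent $R\sim\mathrm{Bin}(n,m/n)$. Let $J$ be the first $m$ indices and $X$ the indicator of the first $R$. Then $X\sim P_u$ with $u_j=m/n$, and $S_J$ is independent of $R$. The sum $S'=\sum_jX_j\xi_j$ satisfies $\norm{S'-S_J}\le|R-m|$.

Apply Lemma \ref{ball} in $\R^{d+1}$ with vectors $(\xi_j,1)/\sqrt2$, parameter $\lambda/2$ and center $(z,0)/\sqrt2$. Its matrix is $\frac12\mathrm{diag}(M,\lambda+\nu)$. Hence the event
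\[
\mathcal A=\{\norm{S'-z}^2+(R-m)^2\le16\lambda(d+1)\}
\]
has probability within a factor $e^{Cd}$ of $\cD\,(1+\nu/\lambda)^{-1/2}$.

The event $\mathcal A$ implies $\norm{S_J-z}\le8\sqrt{\lambda d}$ and $|R-m|\le6\sqrt{\lambda d}$. When $z=0$, it is implied by $\norm{S_J}\le\sqrt{\lambda d}$ together with $|R-m|\le\sqrt\lambda$. The standard binomial estimate states that $\Prob\{|R-m|\le t\}$ is within an absolute factor of $\min\{1,t/\sqrt\nu\}$ for $t\ge1$. Both claims follow from the independence of $S_J$ and $R$.
\end{proof}

\section{Proof of Theorem \ref{lower}}
\begin{proof}
We first record facts about (\ref{inst}) that hold for all admissible $\ell'$ and $N_0$. Write $z=(z',z_d)$ for vectors in $\R^d$. We have $\norm{\xi_j}\le1/3$, $\sum_j\xi_j=0$ and $\norm{a_j}\le5/3$. The polytope lies in a ball of radius $2$ and contains $0$. This gives the stated $D$, $\sigma$ and $L$. With $\Xi=\frac1n\sum_j\xi_j\xi_j^\top$,
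\[
F(x)=\frac\eta2\big\{(x_1+x_d)^2+x'^\top\Xi x'\big\}-\gamma x_d .
\]
If $n\ge4\ell$, the pairs $\pm e_i$ alone give $\Xi\succeq I/(144\ell)$. Strong convexity then follows from $\norm x^2\le3\norm{x'}^2+2(x_1+x_d)^2$.

On $\mathcal B$ we have $F\ge0$, while $F(tv^*)\le5\eta t^2-\gamma t$. Taking $t=\gamma/(10\eta)$ shows that every point of $\mathcal B$ has error at least $\gamma^2/(20\eta)$. The iterates stay in $\mathcal B$ until the oracle returns $v^*$.

We claim that for every $x\in\cP$ and every batch,
\begin{equation}\label{apex}
v^*\text{ minimizes }\ip{g_J(x)}\cdot\text{ over }\cP\quad\Longrightarrow\quad\norm{S_J}\le2\gamma|J| .
\end{equation}
Consider the sublinear function $\phi(z)=z_d+\norm{z'}/2$. Comparing $v^*$ with the points $(2e_1+y,0)$ shows that the hypothesis implies $\phi(g_J(x))\le0$. Also $\phi(-a_j)\le-1/3$. Moreover $a_j^\top x\ge0$ on $\cP$, as one checks on the generating points; for example, $a_j^\top(2e_1+y,0)\ge1-3\norm{\xi_j}\ge0$. Applying $\phi$ to the identity
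\[
\Big(\frac{S_J}{|J|},-\gamma\Big)=g_J(x)+\frac\eta{|J|}\sum_{j\in J}(a_j^\top x)(-a_j)
\]
proves (\ref{apex}).

Next let $n\ge4\ell$ and $r\ge\sqrt\ell/34$. Apply Lemma \ref{sample} in $\R^\ell$ with $\lambda=8(34r)^2/\ell$. Since $M\succeq\nu I/(144\ell)$, a uniform batch of size $m<n$ satisfies
\begin{equation}\label{small}
\Prob\{\norm{S_J}\le r\}\le\Big(\frac{Cr}{ms_m}\Big)^\ell .
\end{equation}

Now choose $m'=\min\{m,n-m\}$, $\ell'=\min\{\ell,m'\}$ and $N_0=\lfloor n/(2m')\rfloor$. For $i\le\ell'$ and $|J|=m$, the number $6(S_J)_i$ lies in $\mathbb Z-mN_0/n$. The numbers $mN_0/n$ and $m'N_0/n$ are equally far from $\mathbb Z$, and $m'N_0/n\in[1/4,1/2]$. Since $m'\ge\nu$ and $\ell\ge d/2$, every batch of size $m$ has
\begin{equation}\label{floor}
\norm{S_J}\ge\sqrt{\ell'}/24>m\Delta_m/34 .
\end{equation}
If $\gamma\le\Delta_m/68$, then (\ref{apex}) and (\ref{floor}) show that $v^*$ is never returned.

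Suppose $\gamma>\Delta_m/68$. If $\Delta_m=s_m$, the asserted probability bound is trivial for $C\ge68$. Otherwise $n\ge4\nu>4d$ and $2\gamma m>\sqrt d/34$. Then (\ref{apex}), (\ref{small}) and a union bound over the $k$ calls complete the proof.
\end{proof}

\section{Proof of Theorem \ref{call}}
\begin{proof}
The case $m=n$ is trivial. Project all block vectors onto the linear space parallel to $\cP_{[i]}$, and regard that space as a subspace of $\R^d$. Let $g$ be the projected gradient, and let $\sigma\xi_j$ be the projected deviation of $g_{\{j\}}(x)$ from it. The projected batch gradient is $g+\sigma S_J/m$. If $g=0$, every batch is good with $\theta$ small.

Otherwise let $o=g/\norm g$ and $r=\tau m$. Let $\mathcal G$ be the event that $\norm{S_J-to}\le r$ for some $t\ge0$. On $\mathcal G$ the batch is good, with $\theta=(1+\sigma t/(m\norm g))^{-1}\le1$. Since $\E\norm{S_J}^2=\frac\nu{n-1}\sum_j\norm{\xi_j}^2\le2\nu$, we have $\Prob(\mathcal G)\ge1/2$ when $\tau\ge2s_m$.

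Let $\tau<2s_m$. Then $\Delta_m=\sqrt d/m$, so $\lambda=r^2/(64d)\ge8$. Take $M$ from Lemma \ref{sample}, let $M_\perp$ be its compression to $o^\perp$, and put $t_0=(o^\top M^{-1}o)^{-1/2}$. Cramer's rule gives $\det M=t_0^2\det M_\perp$. For each outcome, the set of $t$ with $\norm{S_J-to}\le r$ has length at most $2r$. Lemma \ref{sample} applies to $z=to$ for $0\le t\le t_0$, so
\[
\Prob(\mathcal G)\ge\frac1{2r}\int_0^{t_0}\Prob\{\norm{S_J-to}\le r\}\,dt\ge\frac{e^{-Cd}}{16\sqrt d}\det(M_\perp/\lambda)^{-1/2}.
\]
The determinant equals $1$ if $d=1$. If $d\ge2$, the arithmetic-geometric mean inequality bounds it by
\[
\Big(1+\frac\nu{\lambda(d-1)}\Big)^{d-1}\le\Big(1+\frac{128s_m^2}{\tau^2}\Big)^{d-1}\le\Big(\frac{132s_m^2}{\tau^2}\Big)^{d-1}.
\]
The theorem follows for a small enough $c_0$.
\end{proof}

\section{Proof of Theorem \ref{alg}}
\begin{proof}
Let $x=x^{(k)}$ and let $x^*$ be the nearest optimal point. Put $\phi_i=\ip{\nabla F(x)_{[i]}}{x_{[i]}-x^*_{[i]}}$ and $\rho_i=\norm{x_{[i]}-x^*_{[i]}}$. Convexity and (\ref{QG}) give
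\begin{equation}\label{sums}
\sum_i\phi_i\ge E_k,\qquad\sum_i\rho_i^2\le\kappa E_k .
\end{equation}

\emph{Part i.} Suppose block $i$ is drawn. Write $g=\nabla F(x)_{[i]}$, let $y$ be the minimizer in rule (C), and let $-\Gamma$ be the minimum value. For every batch, $F$ decreases by at least $\Gamma\ge0$. Now assume that the batch is good. Comparing $y$ with $x_{[i]}+t(v-x_{[i]})$ gives
\begin{equation}\label{first}
\Gamma\ge t(\phi_i-\omega)-t^2LD^2/2\ge t(\phi_i-2\omega).
\end{equation}

Put $\beta=\norm{y-x_{[i]}}$. The point $y$ minimizes the linear function $\ip{g+L(y-x_{[i]})}\cdot$ over $\mathrm{conv}(U_{[i]}\cup\{v\})$. Comparing with $x_{[i]}$ gives $L\beta^2\le2\Gamma$ and $\ip g{x_{[i]}-y}\le2\Gamma$. Each vertex $u$ that has positive weight in $y$ minimizes the same function, so $\ip g{u-v}\le L\beta D$. Goodness gives $\ip g{v-v'}\le\sigma\tau D$ for all $v'\in V_{[i]}$. By (\ref{PW}),
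\begin{align*}
\phi_i&\le2\Gamma+K(L\beta+\sigma\tau)(\rho_i+\beta)\\
&\le2\Gamma+\frac{\rho_i^2}{2\kappa}+\Big(\kappa LK^2+\frac{3K}2\Big)\Big(L\beta^2+\frac{\sigma^2\tau^2}L\Big)
\le\frac{\rho_i^2}{2\kappa}+\Lambda\Big(\Gamma+\frac{\sigma^2\tau^2}{2L}\Big).
\end{align*}
This inequality and (\ref{first}) bound $\Gamma$ from below by quantities that do not depend on the batch. They hold with probability at least $p$, and $\Gamma\ge0$ always. Averaging over $i$ and using (\ref{sums}), the conditional expectation of $E_k-E_{k+1}$ is at least each of
\[
\frac{pt}q(E_k-2q\omega)\qquad\text{and}\qquad\frac p{2q\Lambda}\Big(E_k-\frac{q\Lambda\sigma^2\tau^2}L\Big).
\]
Iterating proves part i.

\emph{Part ii.} Let $G_i=\max_{u\in U_{[i]},v\in V_{[i]}}\ip{\nabla F(x)_{[i]}}{u-v}$, and let $k^*$ be the first iteration with $\max_iG_i\le6\omega$. We have $\phi_i\le G_i$, and $\phi_i\le\rho_iG_i/\delta$ by (\ref{PW}). So (\ref{sums}) and the Cauchy--Schwarz inequality give the asserted error at $k^*$. Exact line search never increases $F$. It remains to bound $\E k^*$.

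Call an iteration before $k^*$ a \emph{success} if it draws a block with $G_i>6\omega$ and a good batch. This has conditional probability at least $p/q$. Rule (A) minimizes the sampled slope over all directions $v-x_{[i]}$ and $x_{[i]}-u$. In a success one of these has exact slope below $-3\omega$, so the chosen direction has exact slope below $-\omega$. Hence either $F$ decreases by at least $\min\{\omega/2,\omega^2/(2LD^2)\}\ge\epsilon_0$, or the step drops a vertex $u$ with
\[
r_u(x):=\ip{\nabla F(x)_{[i]}}{u-x_{[i]}}>\omega .
\]

Consider any step from $x$ to $\tilde x$, with decrease $\varepsilon$. Exact line search gives $\ip{\nabla F(\tilde x)}{x-\tilde x}\ge0$, and smooth convexity gives
\[
\ip{\nabla F(\tilde x)}{x-\tilde x}+\frac1{2L}\norm{\nabla F(\tilde x)-\nabla F(x)}^2\le\varepsilon .
\]
Only one block moves. So for every block $i$ and every $u\in V_{[i]}$,
\[
|r_u(\tilde x)-r_u(x)|\le D\norm{\nabla F(\tilde x)-\nabla F(x)}+|\ip{\nabla F(\tilde x)_{[i]}}{x_{[i]}-\tilde x_{[i]}}|\le D\sqrt{2L\varepsilon}+\varepsilon .
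\]

Take a window of $T$ iterations before $k^*$ with total decrease below $\epsilon_0$. In it each $r_u$ varies by at most $D\sqrt{2LT\epsilon_0}+\epsilon_0\le\omega$. Every success in the window therefore drops a vertex with $r_u>0$ throughout the window. Such a vertex cannot be added during the window, since the exact step toward it is zero. It was thus active at the start, and it is dropped only once. So the window contains at most $qN$ successes.

Count all iterations from $k^*$ onward as successes too. The expected wait for $qN+1$ successes is at most $T/2$. Each window therefore has that many with conditional probability at least $1/2$. In such a window either $k^*$ has been reached or $F$ decreases by at least $\epsilon_0$. The second alternative occurs at most $E_1/\epsilon_0$ times, so $\E k^*\le2T(1+E_1/\epsilon_0)$.
\end{proof}

\section{Proof of Theorem \ref{sched}}
\begin{proof}
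\emph{Part i.} We may assume $d\le3$. Put $\gamma=\max\{\sqrt{20\epsilon},1/n\}\le1/52$. We construct an instance whose error stays at least $\epsilon$ until one particular vertex is returned. For every $m$, a call of size $m$ will return it with conditional probability at most $Cm(\gamma^{2\alpha}+1/n)$. Summing over the calls whose cumulative size is at most $B$ then proves the claim, because $\gamma^{2\alpha}\le C\epsilon^\alpha+1/n$.

For $d=1$ take $\cP=[0,1]$, $x^{(1)}=0$, $a_j=1$ and $N_0=\lceil2\gamma n\rceil\le3\gamma n$. Let $f_j(t)=t^2/2-t$ for $j\le N_0$, let $f_j(t)=t^2/2$ otherwise, and let $b=N_0/(2n)$. Then $F(x)=x^2/2-bx$, and the error at $0$ is $b^2/2\ge\epsilon$. The batch gradient is positive unless $J$ meets $\{1,\dots,N_0\}$. So the vertex $1$ is returned with probability at most $3\gamma m$.

For $d\in\{2,3\}$ use (\ref{inst}) with $\eta=1$, $\ell'=\ell$ and $N_0=\lfloor12\gamma n\rfloor+1$. Then $12\gamma<N_0/n\le13\gamma$ and $N_0\ell\le n/2$. The error on $\mathcal B$ is at least $\gamma^2/20\ge\epsilon$. There are three ranges of $m$.
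\begin{itemize}
\item If $m\le1/(26\gamma)$, then $mN_0/n\le1/2$. So $6|(S_J)_1|\ge mN_0/n>12\gamma m$, and (\ref{apex}) excludes $v^*$.
\item If $1/(26\gamma)<m\le n/2$, then $s_m^2\ge1/(2m)$. By (\ref{apex}) and (\ref{small}), the probability of $v^*$ is at most $C(\gamma\sqrt m)^\ell$. For $\ell\in\{1,2\}$ this is at most $Cm\gamma^{1+\ell/2}=Cm\gamma^{2\alpha}$.
\item If $m>n/2$, the probability is at most $1<2m/n$.
\end{itemize}

\emph{Part ii.} Run rule (C) in phases. In phase $h$ put $\tau=2^{-h}$ and
\[
m=\min\{n,\lceil33/\tau\rceil\}\quad\text{if }d\le2,\qquad m=\min\{n,\lceil529/\tau^2\rceil\}\quad\text{if }d\ge3 .
\]
In both cases $\tau\ge23\Delta_m$. If $d\le2$, then $s_m\le\sqrt\tau$ and $p\ge c_0^2\tau^{(d-1)/2}$. If $d\ge3$, then $s_m\le\tau$ and $p\ge c_0^d$.

Let the phase last $\lceil6q\Lambda/p\rceil$ iterations. By Theorem \ref{alg}.i, the expected error $\mathcal E_h$ at its end satisfies
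\[
\mathcal E_h\le\mathcal E_{h-1}/8+4^{-h}q\Lambda\sigma^2/L .
\]
Hence $\mathcal E_h=O(4^{-h})$. The total batch size of the phase is $O(m/p)=O(4^{\alpha h})$. Summing until $4^{-h}$ has order $\epsilon$ gives $O(\epsilon^{-\alpha})$. Alternatively, $m=n$ permits any $\tau>0$, and Theorem \ref{alg}.i gives $O(n\log(1/\epsilon))$.
\end{proof}

\end{document}
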